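# Sharp Rates and Limiting Sharpness in a Minimalist Example of Edge-of-Stability, With and Without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang, Du and Zhao (2025) exhibited progressive sharpening and the Edge of Stability (EoS) in a two-layer linear network with an irrelevant input of variance $\lambda_1$ and a relevant input of variance $\lambda_2$. Their convergence theorem requires clipping, gives no rate, and bounds the limiting sharpness by $2/\eta$ without identifying it. We improve it in all three respects. Under their hypotheses, the loss is $O(1/t^2)$, this order is optimal, and the sharpness is strictly below $2/\eta$ after a bounded time. When the time scales are separated, we prove that unclipped gradient descent converges on an explicit region whose two stability thresholds are optimal, and that it diverges on an open subset of their initialization set. In the same regime, for initializations that force EoS, the limiting sharpness is $(2-\kappa+O(\kappa^2))/\eta$ with $\kappa=\lambda_2/\lambda_1$, with or without clipping. The loss then contracts asymptotically by $1-2\kappa+O(\kappa^2)$ per step, which is half the exponent of the constrained trajectory.

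## 1 Introduction

Gradient descent (GD) with learning rate $\eta$ is classically analyzed where the sharpness $S(\theta)$, the top eigenvalue of the loss Hessian, is below $2/\eta$. Cohen et al. (2021) found that neural networks routinely leave this region. Their sharpness rises to the threshold (*progressive sharpening*) and then fluctuates around it (*Edge of Stability*).

General theories of this behavior usually assume that progressive sharpening occurs. Small models allow one to prove it. Liu et al. (2025) gave a three-parameter model in which a weak relevant feature drives the sharpening and a strong irrelevant feature drives the oscillation. For GD with one weight clipped, they showed that the loss tends to zero and that $\limsup_t S(\theta(t))\le 2/\eta$. They also confined the sharpness during EoS to $[1.5/\eta,\,4.71/\eta]$, and determined the decay exponent of a surrogate loss up to a factor of four on an initial time window.

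This leaves open how fast the actual loss decays, which minimizer is selected, and what happens without clipping. We address these questions as follows.

1. With no additional hypothesis, we give a nonasymptotic form of their convergence theorem with optimal dependence on $t$ (Theorem 4.1).
2. We prove convergence without clipping on an explicit region (Theorem 4.2). Its thresholds are optimal, and it cannot be enlarged to contain their whole initialization set (Theorem 4.3).
3. We compute the gap between $2/\eta$ and the limiting sharpness to leading order. It does not depend on the initialization (Theorem 4.4).
4. We find the decay exponent of the actual loss on an infinite time horizon (Theorem 4.5).

Results 2–4 assume a separation of time scales, Condition (H) below. The proofs are self-contained.

## 2 Related Works

Damian et al. (2023) explained EoS by self-stabilization and compared GD with a trajectory constrained to $S\le2/\eta$. Cohen et al. (2025) modeled the averaged dynamics by a central flow. Berthier (2026) derived this flow by a formal perturbation argument, and Triggiano (2026) proved an averaging theorem for it on macroscopic time intervals. Our limit theorem has to follow GD to infinite time, through the stage where the sharpening force vanishes.

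For models with a single residual, Zhu et al. (2023), Ahn et al. (2023) and Song and Yun (2023) estimate the gap between the limiting sharpness and $2/\eta$. Kreisler et al. (2023) prove that GD decreases the sharpness of the gradient flow solution in scalar networks. MacDonald et al. (2025) obtain rates near a manifold of minimizers, including a regime where the instability ends in finite time. In the model studied here, sharpening and oscillation come from different residuals and compete far from the minimizers. Kapoor and Ge (2026) study a related competition for the logistic loss by bifurcation analysis.

The threshold $4/\eta$ goes back to the catapult analysis of Lewkowycz et al. (2020). Liang and Montúfar (2026) determined the convergence region for scalar factorization, and Moon (2026) extended the convergence certificate to rank-one matrix factorization. These two works concern the unweighted Frobenius loss, whereas our two residuals have very different weights. To our knowledge, the results of Liu et al. (2025) are the strongest available for this model.

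## 3 Setup

We use the model of Liu et al. (2025). The input is $(X_1,X_2)\sim N(0,\mathrm{diag}(\lambda_1,\lambda_2))$, the response is $X_2$, and the predictor is $\alpha(\beta_1X_1+\beta_2X_2)$. With $\theta=(\alpha,\beta_1,\beta_2)$, the population loss is
$$L(\theta)=L_1+L_2,\qquad L_1=\tfrac12\lambda_1\alpha^2\beta_1^2,\qquad L_2=\tfrac12\lambda_2(1-\alpha\beta_2)^2 .$$
We keep their parameter range throughout: $\lambda_1\ge100$, $0<\lambda_1\lambda_2\le1$ and $\eta\in[2/\lambda_1,0.1]$. Put
$$K=\eta\lambda_1\ge2,\qquad \kappa=\lambda_2/\lambda_1\le10^{-4},\qquad \varepsilon=\kappa K^2\le\eta^2,\qquad M(\theta)=K/\beta_2^2 .$$
Thus $M/\eta$ is the curvature along $\beta_1$ at the minimizer $(1/\beta_2,0,\beta_2)$.

*Unclipped GD* is $\theta(t+1)=\theta(t)-\eta\nabla L(\theta(t))$. *Clipped GD*, the algorithm of Liu et al., also truncates $|\beta_1|$ at $\sqrt{10}/(6\sqrt{\lambda_1})$ after each step. Their initialization set $\mathcal X(\eta)$ is given by
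$$\sqrt{\tfrac{1.1}K}\le\alpha\le\sqrt{\tfrac2K},\qquad \max\Big\{\tfrac{\sqrt{6K}}{20},\tfrac3{20\alpha},\alpha\Big\}\le\beta_2<\tfrac1\alpha,\qquad \tfrac1{500}\le\frac{\alpha\beta_1^2}{\kappa\beta_2(1-\alpha\beta_2)}\le1 .$$
For unclipped GD we fix any margin $\gamma\in(0,1/2]$ and use
$$\mathcal U_\gamma(\eta)=\{\theta:\ K(\alpha^2+\beta_1^2)\le4-\gamma,\quad 1\le M(\theta)\le4-\gamma\}.$$
This set contains the part of $\mathcal X(\eta)$ where $M\le4-\gamma$. It also allows $\alpha$ and $\beta_1$ to be arbitrarily small and of either sign.

**Condition (H).** $K\ge C_0$ and $\varepsilon\le1/C_0$, where $C_0$ is a sufficiently large constant depending only on $\gamma$.

For example, (H) holds whenever $C_0/\lambda_1\le\eta\le C_0^{-1/2}$.

## 4 Theoretical Results

Section 4.1 treats convergence and sharpness, and Section 4.2 treats the decay of the loss. All proofs are in the appendix.

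### 4.1 Gradient Descent Dynamics

Our first theorem has exactly the hypotheses of the Global Convergence theorem of Liu et al.

**Theorem 4.1 (Global Convergence).** *There is an absolute constant $C$ such that clipped GD from any $\theta(0)\in\mathcal X(\eta)$ satisfies the following.*

**(i)** *For all $t\ge1$,*
$$L(\theta(t))\le\frac{C\lambda_1}{(\kappa t)^2},\qquad \eta S(\theta(t))\le2+\frac C{\kappa t}.$$

**(ii)** *$S(\theta(t))<2/\eta$ for all $t\ge e^{C/\kappa}$, and $\theta(t)$ converges to a global minimizer $\theta(\infty)$ with $S(\theta(\infty))<2/\eta$.*

*Moreover, for every $t\ge1$ some $\theta(0)\in\mathcal X(\eta)$ has $L(\theta(t))\ge\lambda_2/(128t^2)$.*

Loss $\ell$ and sharpness $(2+\delta)/\eta$ are therefore guaranteed after $O(\kappa^{-1}\max\{\delta^{-1},\sqrt{\lambda_1/\ell}\})$ steps. No better power of $\ell$ holds uniformly on $\mathcal X(\eta)$.

**Theorem 4.2 (Convergence without Clipping).** *Assume (H). Unclipped GD converges to a global minimizer from every $\theta(0)\in\mathcal U_\gamma(\eta)$. If $\beta_1(t)\ne0$ for all $t$, which holds for almost every $\theta(0)$, then $S(\theta(\infty))<2/\eta$.*

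**Theorem 4.3 (Divergence without Clipping).** *Assume (H). There is an open set $\mathcal B$ of initializations from which unclipped GD has $L(\theta(t))\to\infty$, with the following properties.*

**(i)** *$\mathcal B$ contains every $\theta$ with $K\alpha^2>2+\gamma/4$ and $K\beta_1^2>2+\gamma/4$.*

**(ii)** *The closure of $\mathcal B$ contains every $(\alpha,0,\beta_2)$ with $0<\alpha\beta_2<1$ and $4+\gamma\le M\le40$.*

**(iii)** *$\mathcal B$ meets the interior of $\mathcal X(\eta)$.*

Since $\gamma$ is arbitrary, (i) and (ii) show that neither constant $4$ in $\mathcal U_\gamma(\eta)$ can be increased. Liu et al. justified clipping by experiments. Part (iii) proves that their convergence theorem is false without it.

We call a trajectory an **EoS trajectory** if $M(\theta(0))\ge2+\gamma$ and it is either

- clipped GD from $\mathcal X(\eta)$, or
- unclipped GD from $\mathcal U_\gamma(\eta)$ with $\beta_1(t)\neq0$ for all $t$.

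The condition on $M$ says that fitting the data by moving $\alpha$ alone would end at an unstable minimizer. It holds on the whole subset $\tilde{\mathcal X}(\eta)$ on which Liu et al. prove their Edge of Stability theorem, since $M>27$ there.

**Theorem 4.4 (Limiting Sharpness).** *Assume (H). There is $C=C(\gamma)$ such that every EoS trajectory satisfies*
$$\big|\eta S(\theta(\infty))-(2-\kappa)\big|\le C\kappa^2 .$$
*In the clipped case, for all $t\ge0$,*
$$\big|\eta S(\theta(t))-(2-\kappa)\big|\le C\,(e^{-2\kappa t}+\kappa^2).$$

**Where $2-\kappa$ comes from.** Let $s=K\alpha^2$. Informally, $\alpha$ stays constant only if $\beta_1^2$ is proportional to the residual $1-\alpha\beta_2$. At constant $\alpha$, one step multiplies these two quantities by $(s-1)^2$ and $1-\kappa s$ respectively. The factors agree at $s=2-\kappa$. The main work in the proof is to show that the sharpness oscillations are damped fast enough for every EoS trajectory to reach this balance.

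### 4.2 Loss Decay Rate

**Theorem 4.5 (Loss Decay).** *Assume (H). Every EoS trajectory satisfies*
$$\lim_{t\to\infty}\frac{L(\theta(t+1))}{L(\theta(t))}=1-2\kappa+O(\kappa^2),\qquad \lim_{t\to\infty}\frac{L_1(\theta(t))}{L(\theta(t))}=1 .$$
*In the clipped case, for all $t\ge\frac1{6\kappa}\log\frac1\varepsilon$,*
$$L(\theta(t))=\lambda_2\,e^{-2\kappa t+O(1+\kappa^2t)},\qquad L_2(\theta(t))=\lambda_2\,e^{-4\kappa t+O(1+\kappa^2t)} .$$
*The implied constants depend only on $\gamma$.*

These bounds hold at every iterate in the stated range, without averaging over spikes. The slow initializations in Theorem 4.1 have $M=2$, so the hypothesis on $M$ cannot be dropped.

## 5 Connection with Existing Results

### 5.1 Connection with Gradient Flow Solution

Gradient flow conserves $\beta_1^2+\beta_2^2-\alpha^2$, and this number determines the sharpness of the minimizer it reaches. Following Kreisler et al. (2023), Liu et al. placed that sharpness between two decreasing bounds along clipped GD. Lemma B.2 shows that
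$$\beta_2^2-\alpha^2-\beta_1^2-2\eta L_2$$
is nondecreasing at every step of the trajectories in Theorem 4.2. It coincides with the gradient flow invariant on the set of minimizers.

### 5.2 Connection with Constrained Trajectory

Liu et al. computed that the loss of the constrained trajectory contracts by $(1-2\kappa)^2$ per step. They suggested from experiments that $L_1$ has little effect on the rate of GD. Theorem 4.5 confirms their exponent for $L_2$. For the total loss, however, $L_1$ eventually dominates and halves the exponent, because $L_1$ is linear in the residual while $L_2$ is quadratic. This agrees with the central flow picture of Cohen et al. (2025), in which the oscillation variance is proportional to the sharpening force.

## 6 Discussion

In this model, the ratio $\lambda_2/\lambda_1$ of the input variances determines both the speed of training at EoS and the final stability margin $2-\eta S$. To leading order, neither depends on the learning rate.

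Some questions remain open. We have not computed $C_0$, and Theorems 4.2–4.5 make no claim for moderate $\eta\lambda_1$. The loss bounds in Theorem 4.1 match in $t$ but not in $\kappa$, and we do not claim that the exit time $e^{C/\kappa}$ is optimal. Finally, Theorem 4.3 does not measure the size of the divergent set.

## Appendix A: Rescaled Dynamics

Set
$$a=\sqrt K\alpha,\quad w=K\beta_1^2,\quad c=\beta_2/\sqrt K,\quad s=a^2,\quad r=1-ac,\quad f=\varepsilon cr,\quad N=s+w .$$
Then $M=c^{-2}$, $L_1=\lambda_2sw/(2\varepsilon)$ and $L_2=\lambda_2r^2/2$. By the symmetry $\theta\mapsto-\theta$, we take $c_0\geq0$.

A prime denotes the next iterate, and $\Delta g=g'-g$. Both algorithms become
$$a'=a(1-w)+f,\qquad w'=\min\{w(s-1)^2,\bar w\},\qquad c'=c+\kappa ar. \tag{1}$$
Here $\bar w=5\eta/18\in[\varepsilon,1/36]$ with clipping and $\bar w=\infty$ without. Expanding gives
$$r'=(1-\kappa s-\varepsilon cc')\,r+ac'w, \tag{2}$$
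$$\Delta N\le-sw(4-N)+2af(1-w)+f^2, \tag{3}$$
with equality in (3) for unclipped GD.

On $\mathcal X(\eta)$ we have $1.1\le s\le2$, $c\ge\sqrt6/20$, $0<r<1$ and $f/500\le aw\le f$. In particular $w\le\varepsilon/4.4\le\bar w$.

The following lemma refines an estimate of Liu et al. by the same quadratic form argument.

**Lemma A.1.** *If $s\ge1$, $w\le1/36$ and $|c|,|r|\le1$, then $s\le\eta S\le s+5w$. At a global minimizer, $\eta S=\max\{s,\varepsilon c^2+\kappa s\}$.*

*Proof.* With $b=\sqrt K\beta_1$, the quadratic form of $\eta\nabla^2L$ at $(e_1,e_2,e_3)$ is
$$(w+\varepsilon c^2)e_1^2+se_2^2+\kappa se_3^2+4ab\,e_1e_2+2\sqrt{\kappa\varepsilon}\,(1-2r)e_1e_3 .$$
The vector $(0,1,0)$ gives the lower bound. For the upper bound, use $4|abe_1e_2|\le\frac45se_1^2+5we_2^2$ and bound the last term by $0.003(e_1^2+e_3^2)$. The resulting coefficients of $e_1^2$ and $e_3^2$ are at most $s$. At a minimizer, $b=r=0$ and the $(e_1,e_3)$ block has rank one. ∎

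We write $g\lesssim h$ for $g\le Ch$, and $g\asymp h$ if both $g\lesssim h$ and $h\lesssim g$. Constants never depend on $\lambda_1,\lambda_2,\eta$, the time or the initialization.

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

All constants in this subsection are absolute.

**Lemma B.1.** *Along clipped GD from $\mathcal X(\eta)$, the sequence $c_t$ increases, and*
$$a-2w\ge1.04,\qquad 0<r<1,\qquad 0.12<c<1,\qquad s<67,\qquad w>0 .$$

*Proof.* The bounds hold at time zero. Suppose they hold at some time. Then $c'>c$ and $w'>0$, and (2) gives $r'>0$. If $a\le1.26$, then $2a(2-s)\ge1$, so
$$a'-2w'\ge a-2w+aw\,(2a(2-s)-1)\ge a-2w .$$
If $a>1.26$, then $a'-2w'\ge1.26\cdot\frac{35}{36}-\frac2{36}>1.04$. The remaining bounds follow from $0<a'c'<1$ and $c'\ge\sqrt6/20$. ∎

Let $m=c^{-2}-2$, which decreases in time. Lemma B.1, equations (1)–(2) and the identity $s=(2+m)(1-r)^2$ give
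$$m_t-m_{t+1}\asymp\kappa r_t,\qquad 2+m-Cr\le s<2+m, \tag{4}$$
$$w_t\lesssim r_{t+1}\le(1-\varepsilon/C)r_t+Cw_t,\qquad \sum_{k=i}^{j-1}w_k\lesssim r_j+K^2(m_i-m_j). \tag{5}$$
For the last estimate, sum $ac'w=\Delta r+(\kappa s+\varepsilon cc')r$ and use (4). In particular, $\sum_t r_t\lesssim1/\kappa$ and $\sum_t w_t\lesssim K^2$. Hence $r,w\to0$, and the iterates converge to a global minimizer.

Call $k$ a *growth step* if $s_k>2$. At all other steps $\Delta w\le0$. At a growth step we have $k\ge1$ and $r_k\le m_k$, so
$$w_{k+1}\lesssim w_k\lesssim w_{k-1}\lesssim r_k\le m_k,\qquad \Delta w_k\lesssim m_kw_k . \tag{6}$$
Writing $m^+=\max\{m,0\}$, we deduce
$$w_t\le\max\{w_i,Cm_i^+\}\qquad(i\le t). \tag{7}$$

**Step 1: decay of $m$.** Let $\tau$ be the first time with $m_\tau\le0$. We claim that
$$\sum_t m_t^+\lesssim\frac1\kappa,\qquad m_t^+\lesssim\frac1{\kappa(t+1)},\qquad \tau\le e^{C/\kappa}. \tag{8}$$
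We may assume $m_0>0$. Since $s_0\le2$, (4) gives $r_0\gtrsim m_0$, and so $w_0\gtrsim\varepsilon m_0$. For $k<\tau$,
$$\log(w_{k+1}/w_k)\ge m_k/C-Cr_k-Cw_{k+1}/\varepsilon .$$
If the clip is inactive, this follows from (4) and $s-1\ge0.08$. If it is active, the left side is nonnegative and $w_{k+1}\ge\varepsilon$. Summing gives, for $t\le\tau$,
$$\frac1C\sum_{k<t}m_k\le\log\frac{w_t}{w_0}+\frac C\kappa . \tag{9}$$
By (7), $w_t/w_0\lesssim1/\varepsilon\le1/\kappa$. This proves the first claim in (8), and monotonicity of $m$ gives the second.

Inequality (9) also gives $w_t\ge w_0e^{-C/\kappa}$ for $t\le\tau$. For such $t$,
$$m_{t+1}-m_{t+2}\gtrsim\kappa w_t\gtrsim\kappa\varepsilon m_0e^{-C/\kappa},$$
which proves the third claim after enlarging $C$.

**Step 2: sharpness.** Some $i\in[t/2,t]$ has $w_i\lesssim K^2/t\le1/(\kappa t)$. By (7) and (8), $w_t\lesssim1/(\kappa t)$. Lemma A.1 then gives $\eta S\le2+m_t+5w_t\le2+C/(\kappa t)$.

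From time $\tau$ on, $w$ is nonincreasing. Hence, for $t\ge\tau+2$,
$$2-s_t>m_{\tau+1}-m_t\gtrsim\kappa(t-\tau-1)w_t .$$
So $s_t+5w_t<2$ once $t\ge\tau+C/\kappa$. Also $s_\infty=2+m_\infty<2$. This proves (ii).

**Step 3: loss.** Fix $n\ge1$. If there is a growth step at or after time $n$, let $j$ be the last one. By (5) and (6), $\sum_{k=n}^jw_k\lesssim K^2m_n$. Whether or not such a step exists, (6) and (8) give
$$\sum_{k\ge n}(\Delta w_k)^+\lesssim K^2/(\kappa n)^2 . \tag{10}$$
Let $d=\max\{-m_{3n},0\}$. By (4) and (5), $\sum_{k=n}^{2n-1}w_k\lesssim(m_n^++d)/\kappa$. Starting from the smallest term of this sum and applying (10), we obtain
$$w_{3n}\lesssim\frac{K^2}{(\kappa n)^2}+\frac d{\kappa n}.$$
If $d>0$, then $0<s_k-1<1-d$ for $k\ge3n$, so $w_{4n}\le e^{-2dn}w_{3n}$. Since $de^{-2dn}\le1/n$, in both cases $w_k\lesssim K^2/(\kappa n)^2$ for all $k\ge4n$.

For $t\ge8n$, (5) now yields
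$$r_t\lesssim e^{-\varepsilon n/C}+\kappa^{-3}n^{-2}\lesssim\kappa^{-3}n^{-2}.$$
We have $L\lesssim\lambda_2(w/\varepsilon+r)$ and $\lambda_2/\kappa=\lambda_1$. Taking $n=\lfloor t/8\rfloor$ proves the loss bound for $t\ge8$. For $t<8$, use $L\lesssim\lambda_2/\varepsilon$.

**Step 4: lower bound.** Given $t$, choose $c_0=1/\sqrt2$, $r_0=1/(16t^2)$ and $a_0w_0=f_0$. This point lies in $\mathcal X(\eta)$, and $\varepsilon r_0/2\le w_0\le r_0$.

Since $m_0=0$, $w$ is nonincreasing. Therefore $a_k\ge\sqrt2(1-r_0)^{k+1}$ and $2-s_k\le4(k+1)r_0$. It follows that
$$w_t\ge w_0\big(1-4r_0t(t+1)\big)\ge w_0/2 .$$
Hence $L(\theta(t))\ge\lambda_2r_0/8$. ∎

### B.2 Proof of Theorem 4.2

From now on we assume (H), enlarging $C_0$ finitely many times. Constants may depend on $\gamma$ unless stated otherwise. Lemmas B.2 and B.3 hold for both algorithms. Define
$$\Psi=K^2c^2-N-\varepsilon r^2,\qquad V=N+\tfrac34\varepsilon r^2,\qquad D=sw+f^2 .$$
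Call a state *quiet* if $0<r<1$, $sw<4\varepsilon/\gamma$ and $w<3/2$. A quiet state has $s<c^{-2}$.

**Lemma B.2.** *Suppose $N\le4-\gamma/4$ and $1/2\le c\le2$. Then $\Delta\Psi\ge\gamma D/8$. If the state is not quiet, then $\Delta V\le-\gamma sw/16$. If it is quiet, then $V'\le\max\{s,3/2\}+4\sqrt{\varepsilon/\gamma}$.*

*Proof.* We have $\Delta r=-c\Delta a-\kappa aa'r$ and $\varepsilon\kappa r^2=f^2/(Kc)^2$. Hence, with $\omega=\varepsilon+K^{-2}$,
$$\varepsilon\Delta(r^2)=2f(aw-f)+O(\omega D).$$
Also $K^2\Delta(c^2)\ge2af$. Combining these with (3) gives
$$\Delta\Psi\ge sw(4-N)+f^2-C\omega D,$$
$$\Delta V\le-sw(4-N)+\tfrac12af(4-w)-\tfrac12f^2+C\omega D .$$
Take $C\omega\le\gamma/16$. The first claim follows, and
$$\Delta V\le-\tfrac34sw(4-N)+P,\qquad P:=\tfrac12af(4-w)-\tfrac14f^2 .$$
Since $af=\varepsilon r(1-r)$, we always have $P\le\varepsilon/2$. For the second claim it suffices to show $P\le\frac12sw(4-N)$. A state that is not quiet falls into one of three cases.

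- If $r\notin(0,1)$, then $P\le0$.
- If $sw\ge4\varepsilon/\gamma$, then $\frac12sw(4-N)\ge\varepsilon/2$.
- If $sw<4\varepsilon/\gamma$ and $w\ge3/2$, then $s\le\gamma/24$, so $4-w\le\frac76(4-N)$. Maximizing over $f$ gives $P\le\frac14s(4-w)^2\le\frac{35}{48}s(4-N)\le\frac12sw(4-N)$.

At a quiet state, $\min\{s,w\}\le2\sqrt{\varepsilon/\gamma}$ and $V'\le N+\frac54\varepsilon$. This gives the last claim. ∎

**Lemma B.3.** *A trajectory starting in $\mathcal U_\gamma(\eta)$ satisfies $V\le4-\gamma/4$ and $1/2\le c\le2$ at all times. For $i\le t$,*
$$-5\le K^2(c_t^2-c_i^2)\le2\sum_{k=i}^{t-1}s_kw_k+C. \tag{11}$$
*Suppose further that $4\sqrt{\varepsilon/\gamma}\le\zeta\le1/4$, and that every quiet state at a time in $[i,t)$ has $s\le2-2\zeta$. Then*
$$\sum_{k=i}^{t-1}s_kw_k\le64/\gamma+1+2/\zeta . \tag{12}$$

*Proof.* The bounds on $V$ and $c$ hold at time zero. Assume they hold before time $j$. We first prove (11) and (12) for $t\le j$.

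For $i<t$ we have $K^2c_t^2\ge\Psi_t\ge\Psi_i\ge K^2c_i^2-5$, which is the lower bound in (11). For the upper bound, $af=sw+a\Delta a$ gives
$$K^2\Delta(c^2)=2af+\frac{sf^2}{(Kc)^2}\le2sw+\Delta s+\frac{16f^2}{K^2}.$$
Sum this and use $\sum f^2\le8(\Psi_t-\Psi_i)/\gamma\lesssim K^2$.

For (12), Lemma B.2 shows that $V\le2-\zeta$ holds after any quiet state, and that once it holds it persists up to time $t$. Until it first holds, every step except possibly the last has $\Delta V\le-\gamma sw/16$. These steps contribute at most $64/\gamma+1$. Afterwards $w\le2$ and $\Delta w\le-sw(2-s)\le-\zeta sw$, so the remaining steps contribute at most $2/\zeta$.

We now close the induction. By (11) with $i=0$ and by $|\Delta c|\le10\kappa$, we have $c_t>0$ and $c_t^{-2}\le4-3\gamma/4$ for $t\le j$. Lemma B.2 then gives $V_j\le4-\gamma/4$.

If $c_j>1$, let $i<j$ be the last time with $c_i\le1$. Quiet states in $[i,j)$ have $s<c^{-2}\le3/2$. So (12) with $\zeta=1/4$ and (11) give $c_j^2\le1+C/K^2\le4$. ∎

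*Proof of Theorem 4.2.* The sequence $\Psi_t$ is nondecreasing and bounded, so $\sum D_t<\infty$. Hence $r\to0$, $\liminf s\ge1/4$ and $\sum w_t<\infty$. By (2), $|r'|\le(1-\varepsilon/4)|r|+4w$, so $\sum|r_t|<\infty$ as well.

We have $\Psi=K^2c^2-c^{-2}+O(w+|r|)$, and $c\mapsto K^2c^2-c^{-2}$ has derivative at least $1$ on $[1/2,2]$. Therefore $c_t$ converges, and $\theta(t)$ tends to a global minimizer. By Lemma A.1, $\eta S(\theta(\infty))=s_\infty$.

Moreover, $\Psi_t\le\Psi_\infty$ gives $c_t\le c_\infty+C(w_t+|r_t|)$, and hence
$$s_t\ge s_\infty-C(w_t+|r_t|).$$
If $s_\infty\ge2$, then $w_{t+1}\ge(1-C(w_t+|r_t|))w_t$ for large $t$. The errors are summable, so this contradicts $w_t\to0$ unless some $w_t$ vanishes.

Finally, $\beta_1(t)$ is a polynomial in $\theta(0)$ that equals $1$ at the fixed point $(0,1,0)$. Its zero set therefore has measure zero, for each $t$. ∎

### B.3 Proof of Theorem 4.3

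Let $\mathcal B$ be the open set of initializations whose unclipped orbit enters $\{s,w>2+\gamma/4\}$. In that region,
$$|a'|\ge|a|(w-1+\varepsilon c^2)-\varepsilon|c|\ge(1+\gamma/4)|a|-\varepsilon/4\ge|a|,\qquad w'\ge(1+\gamma/4)^2w .$$
So the region is invariant and $L\to\infty$ on $\mathcal B$, which proves (i). Part (ii) is a special case of the next lemma.

**Lemma B.4.** *Suppose the orbit of $\theta^0$ reaches a state with $w=0$, $r>0$, $|a|\le2000$ and $0.15\le c\le(4+\gamma)^{-1/2}$. Then $\theta^0$ lies in the closure of $\mathcal B$.*

*Proof.* From that state on, $w=0$. While $c\in[0.1,1]$, (2) shows that $r$ stays positive and decays geometrically. Also $a$ increases and stays bounded, and $|\Delta c|=|a|\Delta a/(K^2c)$. Thus $c$ moves by $O(K^{-2})$ in total and never leaves $[0.1,1]$. At some later time the orbit therefore satisfies the open conditions
$$a>0,\qquad c>0.1,\qquad r>0,\qquad s>w,\qquad N>4+\gamma/2 . \tag{13}$$
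Let $\mathcal C$ be any ball around $\theta^0$ so small that all its orbits satisfy (13) at that time.

A state satisfying (13) has $2+\gamma/4<s<100$ and $0<f\le\varepsilon$. By (1)–(3), it also has $c'>c$, $r'>0$ and $\Delta N\ge aw(a\gamma/2-2f)\ge0$.

Suppose all orbits from $\mathcal C$ satisfy (13) at time $t$. The orbit of $\theta^0$ has $a'>0=w'$. If another orbit has $s'\le w'$, then by connectedness some orbit has $s'=w'>2+\gamma/4$, and so $\mathcal C$ meets $\mathcal B$. Otherwise $a'$ does not vanish on $\mathcal C$, so it is positive, and (13) holds on $\mathcal C$ at time $t+1$.

The second alternative cannot persist forever. Almost every orbit from $\mathcal C$ has $w_t>0$ for all $t$, and (13) would force such a $w_t$ to grow geometrically while staying below $100$. ∎

For (iii), consider the connected open set
$$\mathcal O=\{\alpha,\beta_1>0:\ 1.1<s<2,\ \ 0.15<c<0.16,\ \ f/500<aw<f\}\subset\mathcal X(\eta).$$
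If an orbit from $\mathcal O$ has $a\ge1$ before time $t$, then (1) and (2) give by induction
$$r_t>0,\qquad a_t<1/0.15,\qquad c_0\le c_t\le c_0+7\kappa t . \tag{14}$$

**Lemma B.5.** *Some orbit from $\mathcal O$ has $a_t\le1$ at a time $t\le100/\varepsilon$.*

*Proof.* Take $a_0=1.05$, $c_0=0.155$ and $a_0w_0=f_0/400$. Suppose that $a_t>1$ for all $t\le100/\varepsilon$. By (14), $c=0.155+O(K^{-2})$ on this interval. Also $a'>1$ forces $w<0.9$.

*The orbit overshoots.* As long as $w\le w_0$ and $a<1.8$, we have $\Delta a/(0.155\varepsilon)\in[0.71,0.85]$. While $a\le\sqrt2$, $w$ does not increase. After that, comparison with Riemann sums gives
$$\frac{0.155\,\varepsilon}2\log\frac{w_t}{w_0}\le\frac1{0.85}\int_{1.05}^{\sqrt2}\log(a^2-1)\,da+\frac1{0.71}\int_{\sqrt2}^{1.8}\log(a^2-1)\,da+O(\varepsilon).$$
An antiderivative is $(a-1)\log(a-1)+(a+1)\log(a+1)-2a$. The two integrals are below $-0.28$ and $0.18$ respectively, so the right side is negative. Hence $w\le w_0$ persists, and $a$ reaches $1.8$ within $7/\varepsilon$ steps.

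Each of these steps multiplies $w$ by at least $0.01$, whereas each step with $a\ge1.8$ multiplies it by at least $5$. So within $21/\varepsilon$ further steps there is a time $t_1$ with $a_{t_1}\ge1.8>a_{t_1+1}$.

At $t_1$ we have $aw\ge f+a-1.8$, so $w\gtrsim\varepsilon$. Since $w$ at least quadruples while $s\ge3$, the orbit reaches $s<3$ within $O(\log(1/\varepsilon))$ more steps.

*The orbit falls below $a=1$.* By (1),
$$s'-w'=(s-w)(1-sw)+O(\varepsilon),\qquad 4-N'=(4-N)(1+sw)+O(\varepsilon).$$
Without the error terms, these are the familiar identities for GD on scalar factorization. Since $s-w$ and $s'-w'$ both exceed $0.1$, we have $sw<1$. Hence
$$Q:=(s-w)(4-N)=4-(s-2)^2-w(4-w)$$
satisfies $Q'\le\max\{Q,0\}+O(\varepsilon)$.

As $Q_{t_1}\le4-1.24^2<2.5$, we have $Q\le2.6$ for the next $O(\log(1/\varepsilon))$ steps. When $1<s<3$, this forces $w\ge0.1$ and so $a'\le a-0.09$. Nine such steps give $a<1$, a contradiction. ∎

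*Proof of (iii).* Let $T\le100/\varepsilon$ be the least time at which some orbit from $\mathcal O$ has $a_T\le1$. The point of $\mathcal O$ with $s=1.5$, $c=0.155$ and $aw=f/2$ is mapped into $\mathcal O$, up to the sign of $\beta_1$. By minimality of $T$, its orbit has $a_T>1$. By connectedness, some $\theta^0\in\mathcal O$ has $a_T=1$.

For this orbit $w_{T-1}<1$, so $w_T<44^2$, $|a_{T+1}|\le2000$ and $w_{T+1}=0$. By (14), $r_{T+1}>0$ and $0.15\le c_{T+1}\le0.17$. Lemma B.4 now shows that $\mathcal B$ meets $\mathcal O$. ∎

### B.4 Proof of Theorem 4.4

A clipped EoS trajectory lies in $\mathcal U_\gamma(\eta)$ at the first time that $M\le3$, and it still has $M\ge2+\gamma$ then. So Lemma B.3 applies to both kinds of EoS trajectory, from that time on in the clipped case. For both kinds, $w_t>0$ for all $t$ and $s_\infty<2$.

Put $s_*=2-\kappa$ and $\mu=\varepsilon/s_*$, and introduce
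$$x=\frac a{\sqrt{s_*}}-1,\qquad u=\sqrt{s_*}\,c,\qquad \rho=1-u .$$
Then $r=\rho-ux$. Initially $\rho\ge\gamma/5$, while $\rho_\infty<\kappa$. When $\rho>0$, also set
$$G=\mu u\rho,\qquad y=\log(w/G),\qquad z=w-G .$$
Equation (1) becomes
$$\Delta x=-(1+x)w+\mu ur=-(\mu u^2+w)x-z,\qquad \Delta\rho=-\kappa s_*(1+x)r. \tag{15}$$

With $h(y)=e^y-1-y$, define
$$E=4x^2+Gh(y),\qquad \nu=\frac{\mu\rho}{\mu+\rho},\qquad R=\rho(\mu+\rho),$$
$$F=E+\vartheta\nu xy,\qquad \Lambda=\frac{e^{2C_1x}F}{R\rho^2}.$$
The energy $E$ is a version of the self-stabilization potential of Damian et al. (2023). The cross term is a standard device from hypocoercivity (Villani, 2009). The exponential weight absorbs the discretization error during loss spikes.

We choose constants in this order: absolute constants $\vartheta$ and $C_1$, a large absolute constant $A$, a small $\delta\le\gamma/10$, and finally $C_0$. In particular, $A\kappa\le\mu\le\delta/2$.

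**Lemma B.6 (Entry).** *There is a time $\tau_2$ at which $\rho\ge\delta/2$ and $E\le65\delta^2$, and such that $\rho_t\le2\delta$ for all $t\ge\tau_2$.*

*Proof.* Let $\tau_0$ be the first time with $\rho\le\delta$, so that $\rho_{\tau_0}=\delta-O(\kappa)$. By (11), $\rho_t\le2\delta$ for all $t\ge\tau_0$, and
$$\sum_{k=\tau_0}^{t-1}s_kw_k\le\frac{64}\gamma+\frac2\delta+4\quad\Longrightarrow\quad\rho_t\ge\frac\delta2 . \tag{16}$$
Since $\rho_\infty<\delta/2$, (12) with $\zeta=\delta$ shows that there is a first quiet time $\tau_1\ge\tau_0$ with $s>2-2\delta$. At that time $0<r\le3\delta$ and $w\le4\varepsilon/\gamma$.

Let $\tau_2\ge\tau_1$ be the first time with $w\ge\varepsilon\delta/100$. On $[\tau_1,\tau_2)$, (2) gives
$$0<r'\le(1-\varepsilon/3)r+\varepsilon\delta/50 .$$
So up to time $\tau_2$ we have $0<r\le3\delta$ and $s<3$, the clip is inactive, and $r\le\delta/4$ once $9/\varepsilon$ steps have passed. Whenever $r\le\delta/4$ and $\rho\ge\delta/2$, we have $x\ge\delta/4$ and hence $w'\ge(1+\delta)w$.

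It follows that the sum of $w$ from $\tau_1$ is at most $1$ as long as $\rho\ge\delta/2$ and $t<\tau_2$. By (12), (16) and induction, $\rho\ge\delta/2$ up to and including $\tau_2$. In particular $\tau_2$ is finite.

At $\tau_2$ we have $|x|=|\rho-r|/u\le4\delta$, $w\le4\varepsilon/\gamma$ and $y\ge-6$. Therefore $E\le64\delta^2+w+5G\le65\delta^2$. ∎

**Lemma B.7 (Damping).** *Suppose $A\kappa\le\rho\le2\delta$ and $E\le10^5R$. Then $\rho'\ge\rho/2$ and $\Lambda'\le\max\{\Lambda,1\}$. Moreover, $E/4\le R\rho^2\Lambda\le4E$ both before and after the step.*

*Proof.* In this proof, implied constants are absolute and independent of $\vartheta$, $A$ and $\delta$. We first treat a step at which the clip is inactive. Put
$$J=zy,\qquad \mathcal D=\mu x^2+\nu J,\qquad Z=\mu\rho^4,\qquad \chi=\kappa|x|/\rho,\qquad \mathcal R=(\mathcal D+Z)/A .$$
We will use $\nu\le\mu$, $\nu R=\mu\rho^2$, $\kappa/\nu\le2/A$ and $\chi\le|x|/A$.

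*Basic bounds.* For all real $y$,
$$h\le y(e^y-1),\qquad e^y\le2h+2,\qquad (e^y-1)^2\lesssim(e^y+1)h,\qquad y^2\lesssim h(1+h).$$
The hypothesis gives $1+h(y)\lesssim R/G$. Consequently,
$$\nu E\le4\mathcal D,\qquad x^2+w+G\lesssim R\lesssim\delta^2,$$
$$z^2\lesssim(w+G)\min\{E,J\},\qquad \mu\nu y^2\lesssim\min\{E,J\}. \tag{17}$$
Next, $\chi\sqrt R=(\kappa/\nu)\sqrt{\mu x^2}\sqrt\nu$ and $\kappa\rho\sqrt R=(\kappa/\nu)\sqrt Z\sqrt\nu$. Together with $E\lesssim\sqrt{RE}$ and $|z|\lesssim\sqrt{RJ}$, these identities give
$$(\kappa+\chi)E+(\chi+\kappa\rho)|z|+(R+\mu)\kappa^2\rho^2\lesssim\mathcal R . \tag{18}$$

*Expansion of the step.* Since $1-\kappa s_*=(1-\kappa)^2$, (15) gives
$$\rho'=(1-\kappa)^2\rho\,(1+O(\chi)). \tag{19}$$
Also $u'/u=1+O(\kappa\rho+\kappa|x|)$. So $\rho'\ge\rho/2$, and each of $G,\nu,R,\rho$ changes by a factor $1+O(\kappa+\chi)$. Furthermore,
$$\log(w'/w)=2\log(1-\kappa)+8x+O(x^2+\kappa|x|).$$
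The terms $2\log(1-\kappa)$ cancel in $\Delta y$, leaving
$$\Delta y=8x+O(x^2+\chi+\kappa\rho),\qquad |\Delta y|\lesssim|x|+\kappa\rho . \tag{20}$$

*The energy.* By (15), (18), (20) and Taylor's formula,
$$4\Delta(x^2)\le-7\mu x^2-8xz+8z^2,$$
$$G\,(h(y')-h(y))=z\Delta y+O(w(\Delta y)^2)\le8xz+C(w+G)x^2+C\mathcal R .$$
The same expansions, with $|z|\lesssim\sqrt{RE}$, give $E'\lesssim E+Z\lesssim R'$. So the last bound in (17) also holds after the step. Hence $\nu|xy|\lesssim E$ at both states.

For small $\vartheta$, we therefore have $E/2\le F\le2E$ at both states. The changes in the coefficients $G$ and $\nu$ alter $F'$ by at most $C(\kappa+\chi)(E+Z)\lesssim\mathcal R$.

*The cross term.* By (17), $\mu\nu|xy|\lesssim\sqrt{\mu x^2\cdot\nu J}$. Hence
$$\nu y\Delta x=-(1+x)\nu J-\nu(\mu u^2+G)xy\le-\tfrac34\nu J+C\mu x^2,$$
$$\nu|x'\Delta y|\lesssim\mu(x^2+z^2+\kappa^2\rho^2)\lesssim\mu x^2+(w+G)E+\mathcal R .$$
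Add these estimates and fix $\vartheta$ small. For an absolute constant $C_1$, which we use in the definition of $\Lambda$, we obtain
$$F'\le F-\tfrac34\vartheta\mathcal D+C_1(w+G)F+C\mathcal R . \tag{21}$$
For small $\delta$ we have $e^{2C_1x}\in[1/2,2]$ at both states. This proves the comparison between $\Lambda$ and $E$.

*The weight.* Let $W=e^{2C_1x}/(R\rho^2)$. By (15), $\Delta x\le-w/2+\mu(\rho+|x|)$, so
$$W'/W\le e^{-C_1w}(1+C\xi),\qquad \xi:=\mu\rho+\mu|x|+\kappa+\chi .$$
We have $\mu\rho\le3\delta\nu$ and $\mu R\le9\delta^2\nu$. The latter gives $\mu|x|E\lesssim\sqrt{\mu x^2\cdot\mu RE}\lesssim\delta\mathcal D$. With (18), it follows that
$$\xi(E+Z)\lesssim(\delta+1/A)(\mathcal D+Z).$$
Now combine (21) with $G\le\xi$, $0\le F'\lesssim E+Z$ and $e^{-C_1w}(1+C_1w)\le1$. For $A$ large and $\delta$ small,
$$\frac{W'}WF'\le F-\frac\vartheta2\mathcal D+\frac\vartheta{32}Z .$$
Since $\mathcal D\ge\nu F/8$ and $WZ\le2\nu$, this gives
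$$\Lambda'\le\Big(1-\frac{\vartheta\nu}{16}\Big)\Lambda+\frac{\vartheta\nu}{16}\le\max\{\Lambda,1\}.$$

*Clipping.* An active clip only lowers $y'$, and it keeps $w'\ge\varepsilon$. In that range $\partial_yE=w-G$ and $\partial_yF=w-G+\vartheta\nu x$ are positive. So the clip decreases $E'$ and $\Lambda'$, and all conclusions remain valid. ∎

Constants may again depend on $\gamma$. Let $\tau_3$ be the first time after $\tau_2$ with $\rho<A\kappa$. It is finite because $\rho_\infty<\kappa$.

**Lemma B.8 (Tracking).** *On $[\tau_2,\tau_3]$,*
$$|x|\lesssim\rho^2,\qquad h(y)\lesssim\rho^2(1+\rho/\mu),\qquad w\lesssim\rho .$$
*At time $\tau_3$ we have $\rho\asymp\kappa$, $|x|\lesssim\kappa^2$ and $|y|\lesssim\kappa$.*

*Proof.* At $\tau_2$, Lemma B.6 gives $E\le260R$, and so $\Lambda\le4160/\delta^2$. By the comparison in Lemma B.7, this bound on $\Lambda$ implies $E\le10^5R$ whenever $\rho\le2\delta$. So Lemma B.7 applies inductively, and $E\lesssim R\rho^2$ on $[\tau_2,\tau_3]$. This gives the bounds on $h(y)$ and $w$, and the bound on $x$ whenever $\rho\ge\mu/2$.

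If $\rho'<\mu/2$, then $\rho\le\mu$. Hence $|y|\lesssim\rho$ and $|z|\lesssim\mu\rho^2$, and (15) gives
$$|x'|\le(1-\mu/2)|x|+C\mu\rho^2 .$$
Suppose inductively that $|x|\le C_2\rho^2$, where $C_2\ge4C$. For large $C_0$ we have $\chi\le\kappa$, and (19) gives $\rho'^2\ge(1-\mu/4)\rho^2$. Therefore $|x'|\le C_2\rho'^2$.

The last assertion follows from $A\kappa/2\le\rho_{\tau_3}<A\kappa\le\mu$. ∎

After $\tau_3$ the variable $\rho$ may change sign, so we compare $w$ with the residual $r$ instead. Let $q=aw/f$ and $v=\log q$.

**Lemma B.9 (Final stage).** *For all $t\ge\tau_3$ we have $0<r\lesssim\kappa$, $|x|\lesssim\kappa^2$ and $|v|\lesssim\kappa$.*

*Proof.* Count time from $\tau_3$. We have $r=\rho-ux$ and $q=e^y(1+x)\rho/r$, so the claims hold at time zero by Lemma B.8. Suppose that
$$r>0,\qquad |x|\le\kappa/100,\qquad |v|\le1/10 \tag{22}$$
at times $0,\dots,t$. At these times $w'\le(1-\kappa)w$, the clip is inactive, and $r\asymp w/\varepsilon$. Hence $r_k\lesssim\kappa(1-\kappa)^k$ and $\sum_{k\le t}r_k\lesssim1$. Also $cc'=\frac12+O(\kappa)$.

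From $\Delta a=f(1-q)$ and (2),
$$\frac{r'}r=1-\kappa s+\varepsilon cc'(q-1)>0,$$
$$\frac{q'}q=\frac{1-(f/a)(q-1)}{1+\kappa ar/c}\cdot\frac{(s-1)^2}{1-\kappa s+\varepsilon cc'(q-1)} .$$
Since $(s-1)^2-(1-\kappa s)=s(s-s_*)=O(|x|)$, taking logarithms gives
$$v'=v-\big(\tfrac12+O(\varepsilon)\big)\varepsilon\,(e^v-1)+O(|x|+\kappa^2).$$
Thus $|v'|\le(1-\varepsilon/4)|v|+C(|x|+\kappa^2)$. With $\bar x_k=\kappa^2+\max_{i\le k}|x_i|$, we obtain
$$|v_k|\lesssim\kappa(1-\varepsilon/4)^k+\bar x_k/\varepsilon\qquad(k\le t+1).$$
Moreover $|\Delta x_k|\lesssim\varepsilon r_k|v_k|$ for $k\le t$. Summing gives
$$\bar x_{j+1}\le C\kappa^2+C\sum_{k\le j}r_k\bar x_k\qquad(j\le t).$$
By Gronwall's inequality, $\bar x_{t+1}\lesssim\kappa^2$. Therefore $|v_{t+1}|\lesssim\kappa+\kappa^2/\varepsilon\lesssim\kappa$. The constants do not depend on $t$, and $\kappa\le C_0^{-3}$, so (22) holds at time $t+1$. ∎

*Proof of Theorem 4.4.* Lemma B.9 gives $s_t=2-\kappa+O(\kappa^2)$ for all $t\ge\tau_3$. This proves the first claim. It also gives
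$$w_{t+1}=e^{-2\kappa+O(\kappa^2)}w_t\qquad(t\ge\tau_3). \tag{23}$$

Now consider clipped GD. Whenever $\rho\ge\kappa$, we have $m=s_*/u^2-2\ge\rho$. So (8) and Lemma B.8 give
$$\tau_2\lesssim1/\kappa,\qquad \sum_{\tau_2\le t<\tau_3}\chi_t\lesssim\kappa\sum_{\tau_2\le t<\tau_3}\rho_t\lesssim1 .$$
Multiplying the factors in (19), and then using $w_{\tau_3}\asymp\varepsilon\rho_{\tau_3}$ and (23), we obtain
$$\rho_t\asymp(1-\kappa)^{2t}\quad(\tau_2\le t\le\tau_3),\qquad w_t=\varepsilon\,e^{-2\kappa t+O(1+\kappa^2t)}\quad(t\ge\tau_3). \tag{24}$$

By Lemma A.1, $|\eta S-s_*|\lesssim|x|+w$. Before $\tau_2$ this is $O(1)$, and $e^{-2\kappa t}\gtrsim1$. On $[\tau_2,\tau_3]$ it is $O(\rho_t)=O(e^{-2\kappa t})$. After $\tau_3$ it is $O(\kappa^2+w_t)$, where (24) gives $w_t\lesssim e^{-2\kappa t}$ for $t\le\kappa^{-2}$ and $w_t\lesssim\kappa^2$ for larger $t$. ∎

### B.5 Proof of Theorem 4.5

For $t\ge\tau_3$, Lemma B.9 gives
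$$L_1=\tfrac12\lambda_2\,q(1-r)\,r=\tfrac12\lambda_2r\,(1+O(\kappa)),\qquad L_2=\tfrac12\lambda_2r^2 .$$
Since $r\to0$, we have $L_1/L\to1$. Since $L_1$ is proportional to $sw$, the ratio of successive losses tends to $(s_\infty-1)^2=1-2\kappa+O(\kappa^2)$.

For clipped GD, let $t\ge\frac1{6\kappa}\log\frac1\varepsilon$. For large $C_0$ this implies $t\ge\tau_2$.

- If $t\le\tau_3$, then (24) gives $\rho_t^3\lesssim\varepsilon$. Lemma B.8 yields $|y|\lesssim1$ and $r=\rho(1+O(\rho))\asymp\rho$. Hence $w/\varepsilon\asymp r\asymp\rho$.
- If $t\ge\tau_3$, then $w/\varepsilon\asymp r$ by Lemma B.9.

In both cases, (24) shows that $w_t/\varepsilon$ and $r_t$ equal $e^{-2\kappa t+O(1+\kappa^2t)}$. The claims follow from $L\asymp\lambda_2r$ and $L_2=\frac12\lambda_2r^2$. ∎
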